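# When Do Stochastic Fairness and State-Action Fairness Agree? A Decidable Characterization for ω-Regular Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning on finite, fully observable, nondeterministic domains, stochastic fairness and state-action fairness make the same problems solvable for reachability goals, but not for all temporally extended goals. We characterize the ω-regular goals for which they agree. If the two notions disagree on any domain, even one that mixes fair and adversarial actions, then they disagree on a *flower*. This is a domain described by five words, with a single nondeterministic state-action pair that has two outcomes. It follows that agreement on all domains is decidable. The problem is PSPACE-complete for nondeterministic Büchi automata and is in EXPSPACE for LTL/LTLf formulas.

The same criterion gives a dichotomy for domains that mix fair and adversarial actions. For a fixed ω-regular goal with no flower, the existence of a state-action fair solution is decidable in polynomial time. For every other ω-regular goal it is NP-complete. For domains represented by circuits, these bounds become EXPTIME and NEXPTIME-complete.

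## 1 Introduction

A robot that fails to grasp an object can try again. A plan that relies on retrying is justified only if the environment does not make every attempt fail. Assumptions of this kind are called fairness assumptions, and they underlie strong-cyclic planning (Cimatti et al. 2003).

**Two readings of fairness.** Under *stochastic fairness*, outcomes are random and the goal must hold with probability one. Under *state-action fairness*, the environment chooses the outcomes, subject to one rule: a state-action pair that recurs forever must produce each of its outcomes infinitely often (D'Ippolito, Rodríguez, and Sardiña 2018). In verification this rule is called strong transition fairness.

Aminof, De Giacomo, and Rubin (2020) showed that the two readings differ for the goal $\Diamond(l\wedge\bigcirc\bigcirc l)$. They also showed that the usual reduction, which takes the product of the domain with an automaton for the goal, is unsound for state-action fairness. Their replacement algorithm solves a Rabin game, and in general that is an NP-complete problem.

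**For which goals does the difference matter?** A user with a particular goal needs to know whether the cheaper reduction can be trusted. This question quantifies over all domains. On the face of it, a disagreement might require the environment to coordinate arbitrarily many nondeterministic actions against an agent with arbitrarily many choices. We prove that one action with two outcomes always suffices, and that the environment need only alternate those outcomes. We also prove that, when adversarial actions are allowed, any disagreement can be amplified into NP-hardness.

**Outline of the paper and contributions.** Section 2 fixes the model. Section 3 defines flowers and states the characterization (Theorem 1), which identifies exactly the ω-regular goals for which the product reduction is sound. Section 4 proves it. Section 5 gives the decision procedure (Theorem 2). Section 6 proves the dichotomy for domains with fair and adversarial actions (Theorem 3). Section 7 discusses earlier work and shows that, under partial observability, agreement survives only for safety goals.

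## 2 Fair Planning Problems

**Goals.** Fix finite nonempty sets $\Lambda$ of *state labels* and $\Theta$ of *action labels*, and let $\Sigma=\Lambda\times\Theta$. The *head* of a nonempty word is the state label of its first letter. A *goal* is an ω-regular language $L\subseteq\Sigma^\omega$.

For an LTL formula, $\Lambda$ and $\Theta$ consist of the valuations of the fluents and action variables that it mentions. An LTLf formula holds on an infinite word if it holds on some finite prefix. Both kinds of formula translate into nondeterministic Büchi automata of exponential size.

**Planning domains.** A *domain* $D=(St,Act,s_0,Tr)$ has finite sets of states and actions, an initial state, and a transition relation. States are labelled by $\Lambda$ and actions by $\Theta$. Different states or actions may share a label, since a domain may have variables that the goal does not mention.

A *pair* is some $(s,a)$ with $Tr(s,a)\ne\emptyset$, and the members of $Tr(s,a)$ are its *outcomes*. Every state belongs to a pair. Each pair is declared *fair* or *adversarial*, as in dual FOND planning (Geffner and Geffner 2018). A domain is *plain* if all its pairs are fair. This is the model of Aminof et al. We say *mixed* to stress that adversarial pairs are allowed.

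**Traces and policies.** A *trace* is an infinite sequence of pairs that starts at $s_0$ and respects $Tr$. It satisfies $L$ if its word of labels lies in $L$. A *policy* chooses an applicable action as a function of the whole history.

**The two problems.** A trace is *fair* if every fair pair that occurs infinitely often is followed infinitely often by each of its outcomes.

- A policy is a *state-action fair solution* if all its fair traces satisfy $L$.
- A policy is a *stochastic solution* if $L$ holds with probability one against every adversary. Here fair pairs are resolved uniformly at random, and the adversary, who sees the history, resolves the other pairs.

Fair traces have probability one, so every solution of the first kind is one of the second. We say that $D$ *separates* $L$ if there is a stochastic solution but no state-action fair solution.

**Remark.** We compare the existence of solutions because equivalence policy by policy fails even for reachability. Take the domain with transitions $l\to m$, $r\to m$ and $m\to\{l,r\}$, and add an action at $l$ that reaches the target. The finite-state policy that uses this action only after seeing $l\,m\,l$ succeeds almost surely, but fails on the fair trace $(l\,m\,r\,m)^\omega$. Thus Proposition 1 in the arXiv version of Aminof et al. should be read for memoryless policies.

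**Computational complexity.** A domain is *explicit* if it is given by tables. It is *compact* if its transitions, labels and fairness declarations are given by Boolean circuits.

**Known results on games.** We use three facts about finite turn-based games.

- **(K1)** In a two-player game with an ω-regular condition, one player has a finite-state winning strategy (Büchi and Landweber 1969).
- **(K2)** A player who can enforce a Rabin condition can do so without memory, and deciding whether this is possible is in NP (Emerson and Jutla 1988; Klarlund 1994).
- **(K3)** In a stochastic parity game, almost-sure winning requires no memory. For a fixed number of priorities it is decidable in polynomial time (Chatterjee, Jurdziński, and Henzinger 2003).

Let $A$ be a deterministic parity automaton for $L$. On $D\times A$, the condition "accepted by $A$, or unfair in $D$" is a Rabin condition on transitions. Hence, if either kind of solution exists, there is one that depends only on the current states of $D$ and $A$.

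## 3 When Stochastic Fairness ≡ State-Action Fairness

Throughout, a concatenation of words stops at its first infinite factor.

**Definition.** Consider words $u,P_1,P_2,T_1,T_2$ with the following shape:

- $u,P_1,P_2$ are finite and nonempty, and each $T_i$ is finite or ultimately periodic;
- all the finite words end in the same letter;
- for each $i$, the words $P_i$ and $T_i$ have the same head and length at least three.

They form a *flower for $L$* if both of the following hold.

- **(F1)** No word $uX_1X_2\cdots$ with $X_k\in\{P_1,T_1\}$ for odd $k$ and $X_k\in\{P_2,T_2\}$ for even $k$ lies in $L$.
- **(F2)** Let $b_0=2$, and let $b_1,b_2,\dots$ be independent and uniform in $\{1,2\}$. Put $X_k=T_{b_k}$ if $b_k=b_{k-1}$, and $X_k=P_{b_k}$ otherwise. Then $uX_1X_2\cdots\in L$ almost surely.

The *domain of the flower* first spells $u$ along a deterministic path. The last pair on this path is the *centre*, and it has two outcomes $s_1,s_2$. At $s_i$ the agent chooses between two deterministic paths, which spell $P_i$ and $T_i$. A finite word ends at the centre, and an infinite word is spelled by a lasso. All pairs are fair.

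**Theorem 1.** For every ω-regular goal $L$, the following are equivalent:

1. $L$ has no flower.
2. No plain domain separates $L$.
3. No mixed domain separates $L$.

Clearly 3 implies 2. To see that 2 implies 1, consider the domain of a flower. Condition (F2) describes a stochastic solution. Alternating the outcomes of the centre is fair, and by (F1) it defeats every policy. Section 4 proves that 1 implies 3.

**Example 1.** Over the letters $l,m,r$, the goal $\Diamond(l\wedge\bigcirc\bigcirc l)$ has the flower
$$u=rm,\qquad P_1=T_1=lmrmlm,\qquad P_2=T_2=rmrm.$$
The goal is met exactly when $P_1$ occurs twice in a row.

**Example 2.** The following goals have no flower:

- (a) safety goals, that is, topologically closed goals;
- (b) goals $\Diamond\Box\varphi$, where $\varphi$ uses only Boolean operators and $\bigcirc$;
- (c) Boolean combinations of goals $\Box\Diamond\varphi$, where $\varphi$ uses only Boolean operators and unnested $\bigcirc$.

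For (a), condition (F2) shows that every prefix of $u(P_1P_2)^\omega$ extends to a word of $L$. So this word lies in $L$, contrary to (F1).

The goals in (b) and (c) ignore finite prefixes. If some $T_i$ were infinite, (F2) would put an infinite $T_j$ in $L$, contrary to (F1). So all five words are finite. For (b), the random word of (F2) contains every factor of $(P_1P_2)^\omega$ infinitely often, so $u(P_1P_2)^\omega\in L$. For (c), the random word has the same recurring two-letter factors as $u(P_1P_2T_1T_2)^\omega$. Both conclusions contradict (F1).

**Corollary 1.** Let $A$ be any deterministic automaton for $L$ whose acceptance depends only on the set of states visited infinitely often. Deciding state-action fair solvability on $D\times A$ gives the correct answer for every $D$ if and only if $L$ has no flower.

*Proof.* The goal on the product has type (c). By Theorem 1, the reduction therefore decides stochastic solvability on the product. This is equivalent to stochastic solvability on $D$. Now apply Theorem 1 to $L$. ∎

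## 4 Every Disagreement Yields a Flower

The proof applies one descent argument twice. The first application removes the dependence of the goal on finite prefixes. The second handles its dependence on recurring behaviour.

### Arenas and modes

An *arena* is a finite directed graph whose vertices are labelled by $\Sigma$ and declared fair or adversarial. The successors of each vertex form a nonempty set, partitioned into *blocks*. Vertices in a block have the same state label. In each move a block of the current vertex is selected, and the agent picks a vertex in it.

A domain gives an arena whose vertices are its pairs. Each outcome $s'$ gives the block of all pairs at $s'$.

A path is *fair* if each fair vertex visited infinitely often is followed infinitely often by each of its blocks. A *subarena* is a subgraph without dead ends in which every fair vertex keeps an edge into each of its blocks. Its blocks are the nonempty restrictions of the original ones.

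A *continuation* of $x$ is a path starting at a successor of $x$. Let $m$ be a set of infinite continuations of $x$.

- The agent *wins $m$ almost surely* if it can obtain a continuation in $m$ with probability one when blocks are selected uniformly at fair vertices and by an adversary elsewhere.
- The environment *fairly forces $m$* if it can select all the blocks so that the continuation is fair and lies in $m$.

Write $m\cdot w=\{\pi:w\pi\in m\}$. For a block $o$, write $m|o$ for the members of $m$ that start in $o$. For $i\in\{1,2\}$, write $\bar\imath=3-i$.

For the next two lemmas, fix an arena and two ω-regular sets:

- a set $G$ of infinite continuations of a vertex $x_0$;
- a set $B$ of infinite paths that is *prefix-independent*, meaning that a path belongs to $B$ exactly when its suffixes do.

A *position* is a pair $(x,G\cdot w)$, where $x_0w$ is a path ending in $x$. Its second component is its *mode*. There are finitely many positions. A position $(x,m)$ is *viable* if the agent wins $m$ almost surely from $x$. Two properties are immediate.

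- **(V1)** A viable position has a nonempty mode. Any position with the same vertex and a larger mode is viable.
- **(V2)** If $(x,m)$ is viable, every block of $x$ contains some $y$ with $(y,m\cdot y)$ viable. An almost-sure winning strategy picks only such vertices.

### Traps and forks

A *trap* is a finite, strongly connected graph $\Gamma$. Each node $p$ carries a viable position $(x_p,m_p)$ and a block $o_p$ of $x_p$, subject to two requirements.

- For each $y\in o_p$ with $(y,m_p\cdot y)$ viable, $p$ has exactly one successor carrying that position. It has no other successors.
- Every infinite path leaving $p$ spells a fair continuation of $x_p$ that lies in $B\setminus m_p$.

A trap is *uniform* if $m_q|o_p=m_p|o_p$ whenever $x_p=x_q$.

A *fork* consists of viable positions $(x,m_1)$ and $(x,m_2)$, continuations $P_1,P_2$ of $x$ that end in $x$ and have length at least three, and a set $I\subseteq\{1,2\}$. These must satisfy:

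- **(i)** $m_i\cdot P_i=m_{\bar\imath}$ for both $i$, and $(P_1P_2)^\omega\in B\setminus m_1$.
- **(ii)** If $i\notin I$, then $m_{\bar\imath}\cdot P_i=m_{\bar\imath}$. If $i\in I$, there is a *witness* $t_i\in m_{\bar\imath}\setminus m_i$ that starts in the same block as $P_i$.
- **(iii)** If $I=\emptyset$, a uniformly random infinite concatenation of $P_1$ and $P_2$ is almost surely outside $B\setminus m_1$.

**Lemma 1.** Suppose that the environment fairly forces $B\setminus m$ from some viable position $(x,m)$. Then there is a fork or a uniform trap.

*Proof.* By (K1), the environment has a finite-state strategy. Form the graph of positions and memory states reachable under this strategy when the agent keeps the position viable. It has no dead ends, by (V2). Each of its bottom strongly connected components is a trap.

The *height* of a position $(x,m)$ is the number of positions $(x,m')$ with $m'\subsetneq m$. Choose a trap $\Gamma$ whose maximum height is least.

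*Claim.* If $q$ is a node and $(x_q,m)$ is viable with $m\subseteq m_q$, then some path from $q$ in $\Gamma$ spells a word $w$, possibly empty, with $m\cdot w=m_q\cdot w$.

Suppose not. Starting from $(q,m)$, follow edges of $\Gamma$, update the second component, and allow exactly those moves that keep it viable. By (V1), every vertex in the selected block that is viable for the smaller mode is available in $\Gamma$. By (V2), there are no dead ends. A continuation outside the larger mode is also outside the smaller one. Hence a bottom strongly connected component of this graph is a trap for the smaller modes. These are always strictly smaller, so this trap has a smaller maximum height. The contradiction proves the claim.

Suppose that $\Gamma$ is not uniform. Choose nodes $p_1,p_2$ with a common vertex $x$, modes $m_1,m_2$ and blocks $o_1,o_2$, such that $m_2|o_1\ne m_1|o_1$. Put
$$I=\{\,i: m_{\bar\imath}|o_i\not\subseteq m_i|o_i\,\}.$$

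For $i\in I$, a witness exists. Let $P_i$ be spelled by any path of length at least three from $p_i$ to $p_{\bar\imath}$.

For $i\notin I$, use (V2) to choose $y\in o_i$ with $(y,m_{\bar\imath}\cdot y)$ viable. Since $m_{\bar\imath}\cdot y\subseteq m_i\cdot y$, the node $p_i$ has a successor at $y$. By the claim, we can continue from there until the two modes coincide. Then continue to $p_{\bar\imath}$, making the total length at least three. Let $P_i$ be the word spelled.

Conditions (i) and (ii) now hold. If (iii) holds too, we have a fork.

Otherwise $I=\emptyset$. Then $P_1$ sends both modes to $m_2$, $P_2$ sends both to $m_1$, and $m_2|o_1\subsetneq m_1|o_1$. A random concatenation lies in $B\setminus m_1$ with positive probability. So some concatenation in $B\setminus m_1$ has an index sequence containing both $21$ and $11$ infinitely often. By ω-regularity, this sequence can be taken ultimately periodic.

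Cut its periodic part in the middle of a $21$ and in the middle of a $11$. This gives a suffix $(R_1R_2)^\omega$, where $R_1$ begins and ends with $P_1$, and $R_2$ begins with $P_1$ and ends with $P_2$. The mode before this suffix is $m_1$, so the suffix lies in $B\setminus m_1$.

Now $R_1,R_2$ form a fork with $I=\{2\}$. Indeed, $R_1$ sends both modes to $m_2$, and $R_2$ sends both to $m_1$. Since $R_2$ starts in $o_1$, any member of $(m_1|o_1)\setminus m_2$ is a witness. ∎

The *shadow* of a trap is the graph obtained by replacing each node $p$ with its vertex $x_p$.

**Lemma 2.** The shadow $H$ of a uniform trap is a strongly connected subarena. For every node $p$:

1. For each edge $x_p\to y$ of $H$, some node carries $(y,m_p\cdot y)$, and this position depends only on the edge.
2. In $H$, the agent wins $m_p$ almost surely from $x_p$.
3. In $H$, the environment fairly forces $B\setminus m_p$ from $x_p$.

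*Proof.* A path that traverses every edge of the trap infinitely often is fair. Thus every fair vertex of $H$ retains all its blocks. Strong connectivity is inherited from the trap.

An edge $x_p\to y$ comes from a node $q$ with $x_q=x_p$ and $y\in o_q$. Uniformity gives $m_p\cdot y=m_q\cdot y$, which proves 1.

Conversely, suppose that $x_q=x_p$, $y\in o_q$ and $(y,m_p\cdot y)$ is viable. The same equality shows that $x_p\to y$ is an edge of $H$. By (V2), an almost-sure winning strategy therefore stays in $H$ as long as the selected blocks are blocks of $H$. This proves 2.

For 3, the environment follows the trap. By part 1, every choice that the agent has in $H$ corresponds to a successor node. ∎

### First step: removing the dependence on prefixes

Suppose that a mixed domain separates $L$. Assume, for a contradiction, that $L$ has no flower.

Let $x_0$ be the first pair chosen by a stochastic solution. Let $G$ consist of the continuations $\pi$ for which $x_0\pi$ satisfies $L$, and let $B$ contain all paths. The position $(x_0,G)$ is viable. By (K1), the environment fairly forces the complement of $G$. So Lemma 1 applies.

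Suppose that it gives a fork. Let $u$ be a path from $x_0$ that reaches the position $(x,m_1)$. For $i\in I$, let $T_i$ be an ultimately periodic witness, which exists by ω-regularity. For $i\notin I$, let $T_i=P_i$.

The labels of these words form a flower. When the outcomes alternate, the mode before outcome $i$ is $m_i$. So (F1) follows from (i) and the choice of witnesses. In (F2), the mode after a finite word with index $i$ is always $m_{\bar\imath}$. If $I\neq\emptyset$, almost surely some $i\in I$ is repeated, and then $T_i\in m_{\bar\imath}$ completes a satisfying trace. If $I=\emptyset$, (F2) is condition (iii).

Hence there is a uniform trap. Let $H$ be its shadow. Call an infinite path $x\pi$ of $H$ *accepting* if $\pi\in m_p$ for a node $p$ with $x_p=x$, and *rejecting* otherwise. By Lemma 2(1), this does not depend on $p$, and acceptance is prefix-independent. It is also ω-regular. Moreover:

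> **(∗)** For each vertex $x$ of $H$ there is a word $u_x$, ending in the label of $x$, such that a continuation of $x$ in $H$ is accepting exactly when $u_x$ followed by its labels lies in $L$.

Call a strongly connected subarena of $H$ *contested* if, from each of its vertices, the agent wins acceptance almost surely and the environment fairly forces rejection. By Lemma 2, $H$ is contested. Fix a contested subarena $K$ with the fewest edges. From now on, all paths lie in $K$.

### Second step: recurring behaviour

Choose a morphism $h$ from nonempty words over the vertices of $K$ onto a finite semigroup, with two properties:

- $h(w)$ determines the first and last vertex of $w$, and whether $w$ is a path;
- whether $w_0w_1\cdots$ is an accepting path depends only on $h(w_0),h(w_1),\dots$.

Such a morphism exists for every ω-regular set (Perrin and Pin 2004).

A *loop* is a finite path $z$ with $h(zz)=h(z)$. It is accepting or rejecting according to $z^\omega$. Let $F(z)$ be the set of factors of words that have image $h(z)$. Membership of $w$ in $F(z)$ depends only on $h(w)$, and $z'\in F(z)$ implies $F(z')\subseteq F(z)$. We need three standard facts.

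- **(S1)** Loops with $F(z)=F(z')$ are both accepting or both rejecting. Indeed, $\mathcal J$-equivalent idempotents of a finite semigroup have the form $ab$ and $ba$, and acceptance is prefix-independent.
- **(S2)** If $zw\in F(z)$, then $h(zww')=h(z)$ for some $w'$. This is the stability of finite semigroups.
- **(S3)** Every infinite path has a factor $c$, called a *limit loop*, such that all factors of some suffix lie in $F(c)$, and the path is accepting exactly when $c$ is. This follows from Ramsey's theorem.

**Choosing a loop.** By (K3), the agent has a finite-state almost-sure winning strategy in $K$. Let $C$ be a reachable bottom strongly connected component of its graph of vertices and memory states. If the adversary plays uniformly at random, a play in $C$ is almost surely accepting and traverses every finite path of $C$ infinitely often. So there is an accepting loop $z$ such that $F(z)$ contains every word spelled in $C$. Choose one with $F(z)$ maximal under inclusion. Then
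$$F(c)\supsetneq F(z)\quad\Longrightarrow\quad\text{the loop }c\text{ is rejecting.}\tag{1}$$

We now use new sets $G$ and $B$. Let $B$ be the set of rejecting paths. Take the last vertex of $z$ as $x_0$, and put
$$G=\{\pi: z\pi\text{ is accepting and all its finite prefixes lie in }F(z)\}.$$
The mode $G\cdot v$ depends only on $h(zv)$. By (S2), it is nonempty exactly when $zv\in F(z)$. A continuation lies in a mode $m$ exactly when it is accepting and $m\cdot w\ne\emptyset$ for all its prefixes $w$.

**A viable position exists.** Say that $w$ *kills* $m$ if $m\cdot w=\emptyset$. Suppose that, from every node of $C$, every mode at its vertex is killed by some path of $C$. Fix a node, with vertex $x$. By killing the current images of the finitely many modes at $x$ one after another, we obtain a single path $w$ in $C$ that kills them all.

However, $xw\in F(z)$, so $h(axwb)=h(z)$ for some words $a,b$, possibly empty. Then $zaxw\in F(z)$, and $w$ does not kill $G\cdot ax$.

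Therefore some node of $C$ and some mode at its vertex admit no killing path in $C$. The agent's strategy from that node wins that mode almost surely. Since $K$ is contested, Lemma 1 applies. We obtain a flower from each of its alternatives.

**Case 1: there is a fork.** Use the prefix $u_x$ from (∗). If $I=\emptyset$, take $T_i=P_i$. Then (i) and (iii) give (F1) and (F2).

Suppose that $I\ne\emptyset$. Write $m_j=G\cdot v_j$, where $v_j$ ends in $x$. For $i\notin I$, put $T_i=P_i$. For $i\in I$, the witness is accepting, so it has a prefix $w_i$ that kills $m_i$ but not $m_{\bar\imath}$. By (S2), choose $w_i'$ with $h(zv_{\bar\imath}w_iw_i')=h(z)$, and put
$$T_i=w_i\,w_i'\,z\,v_{\bar\imath}.$$
Then $m_{\bar\imath}\cdot T_i=m_{\bar\imath}$. Call the words $T_i$ with $i\in I$ *tests*.

For (F2), start in mode $m_1$. After each word with index $i$, the mode is $m_{\bar\imath}$, which is nonempty. So every factor of the random path lies in $F(z)$. Almost surely tests occur infinitely often, and therefore so does $z$. A limit loop $c$ then satisfies $F(c)=F(z)$, and the path is accepting by (S1).

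For (F1), an alternating concatenation with finitely many tests ends in $(P_1P_2)^\omega$, which is rejecting. Suppose that it has infinitely many tests, and consider two consecutive tests $T_j$ and $T_i$. The first ends in $zv_{\bar\jmath}$. The word $R$ between them consists of alternating copies of $P_1$ and $P_2$, so $m_{\bar\jmath}\cdot R=m_i$. Since $w_i$ kills $m_i$,
$$z\,v_{\bar\jmath}\,R\,w_i\notin F(z).$$
Every suffix of the path thus contains both $z$ and a factor outside $F(z)$. A limit loop $c$ has $F(c)\supsetneq F(z)$, so the path is rejecting by (1). We have a flower.

**Case 2: there is a uniform trap.** By Lemma 2 its shadow is contested, so the shadow equals $K$. By Lemma 2(1), no path of $K$ kills a mode of the trap. Thus $F(z)$ contains every finite path of $K$.

A closed walk through all edges of the trap gives, after taking a power, a rejecting loop $c$ such that $F(c)$ contains every edge of $K$ as a two-letter word. Among loops with these two properties, choose $c$ with $F(c)$ maximal. By (S1), $F(c)\ne F(z)$.

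Take a shortest path $wy$ outside $F(c)$, where $y$ is a vertex, and let $x$ be the last vertex of $w$. Both $w$ and $xy$ lie in $F(c)$. Since $h(c)$ is idempotent, there is a single word $c'$ with $h(c')=h(c)$ that contains both.

Write a suffix of $(c')^\omega$ as $(P_1P_2)^\omega$, where $P_1$ begins with $y$ and ends with $w$, $P_2$ ends with $x$, and both have length at least three. This path is rejecting.

A random concatenation of $P_1$ and $P_2$ almost surely contains $c'$ infinitely often. It also contains $wy$ infinitely often, inside $P_1P_1$. Its limit loop $c''$ therefore has $F(c'')\supsetneq F(c)$, and is accepting by the maximality of $c$. With $T_i=P_i$ and the prefix $u_x$, we again have a flower.

Both cases contradict our assumption. This completes the proof of Theorem 1. ∎

## 5 Algorithm for Deciding Agreement

**Theorem 2.** Consider the problem of deciding whether some domain separates a given goal. It is PSPACE-complete for nondeterministic Büchi automata, and is in EXPSPACE for LTL/LTLf formulas. If an automaton with $n$ states defines a goal that is separated, then a plain domain with $2^{O(n^2)}|\Sigma|^{O(1)}$ states separates it.

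*Proof.* The *profile* of a finite word records, for each two automaton states, whether the word labels a path between them and whether some such path visits an accepting state. It also records the word's head, its last letter, and its length truncated at three. Profiles have polynomial size and can be updated letter by letter. For a word $vw^\omega$, the profiles of $v$ and $w$ determine the states from which it is accepted.

Conditions (F1) and (F2) depend only on the profiles of the five words, using two profiles for each infinite word. Every profile has a representative no longer than the number of profiles. This gives the size bound.

To search for a flower, guess the words letter by letter and retain only their profiles. Treating the five words as single letters gives a Büchi automaton of polynomial size. An infinite word leads to an accepting sink from exactly those states that accept it. Now (F1) is an emptiness test. Condition (F2) asks whether this automaton accepts almost every trace of a Markov chain of constant size, which is decidable in polynomial space (Courcoubetis and Yannakakis 1995). Savitch's theorem gives the PSPACE bound. Translating formulas into automata gives the EXPSPACE bound.

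For hardness we use Büchi universality, which is PSPACE-complete. Given $L$, add a fresh fluent $l$, and let $L'$ be the disjunction of $L$ and $\Diamond(l\wedge\bigcirc\bigcirc l)$. If $L$ is universal, $L'$ has no flower.

Otherwise take $uv^\omega\notin L$, where $|v|\ge6$ and $u$ ends in $v$. Let $P_1=T_1$ be $v$ with $l$ true exactly at its first and penultimate positions. Let $P_2=T_2=v$, with $l$ false there and on $u$. Alternation violates $L'$, while any occurrence of $P_1P_1$ satisfies it. So these words form a flower. ∎

## 6 Lower Bounds and a Dichotomy

**Theorem 3.** Fix an ω-regular goal $L$. Consider the problem of deciding whether a mixed domain has a state-action fair solution for $L$.

1. If $L$ has no flower, the problem is in P for explicit domains and in EXPTIME for compact domains.
2. If $L$ has a flower, it is NP-complete for explicit domains and NEXPTIME-complete for compact domains.

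Part 1 follows from Theorem 1 and (K3). The upper bounds in part 2 follow from (K2). For the lower bounds, we make many copies of the centre of a flower. The agent can win if it can reserve different copies for different situations, and we make it hard to decide whether it can.

**A gap for hypergraphs.** A hypergraph is *2-colourable* if its vertices can be coloured with two colours so that no edge is monochromatic. A colouring is *$k$-rainbow* if it uses $k$ colours and every edge contains them all.

**Lemma 3.** For each fixed $r\ge1$, a 3-CNF formula can be transformed in polynomial time into a hypergraph with the following properties. If the formula is satisfiable, the hypergraph has a $2^r$-rainbow colouring. Otherwise it is not 2-colourable.

*Proof.* The vertices of $\mathcal H_1$ are the literals and one extra vertex $\bot$. Its edges are $\{p,\neg p\}$ for each variable $p$, and $C\cup\{\bot\}$ for each clause $C$. Reading the colour of $\bot$ as false shows that $\mathcal H_1$ is 2-colourable exactly when the formula is satisfiable.

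We iterate the product of Abbott and Moser (1964). The vertices of $\mathcal H_{j+1}$ are pairs of a vertex of $\mathcal H_1$ and a vertex of $\mathcal H_j$. Its edges are the sets
$$\bigcup_{v\in e}\{v\}\times e_v,$$
where $e$ is an edge of $\mathcal H_1$ and each $e_v$ is an edge of $\mathcal H_j$. Edges of $\mathcal H_1$ have at most four vertices, so $\mathcal H_r$ has polynomial size.

If $\mathcal H_1$ is 2-colourable, colouring each coordinate gives a $2^r$-rainbow colouring of $\mathcal H_r$. Suppose that it is not, and take any two-colouring of $\mathcal H_{j+1}$. By induction, for each $v$ some set $\{v\}\times e_v$ is monochromatic. Give $v$ that colour. A monochromatic edge of $\mathcal H_1$ now yields one of $\mathcal H_{j+1}$. ∎

**The reduction.** Fix a flower and a deterministic parity automaton $A$ for $L$, with state set $Q$. Apply Lemma 3 with $2^r\ge2|Q|$, and modify the domain of the flower as follows.

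- Make one copy of the centre for each hypergraph vertex. Every copy is fair and has the same two outcomes $s_1,s_2$. The path spelling $u$ ends at an arbitrary copy.
- Consider each finite word $a_1\cdots a_n$ among the $P_i$ and $T_i$. Make one copy of the state that carries $a_{n-1}$ for each hyperedge. The pair carrying $a_{n-2}$ is adversarial and has these copies as its outcomes.
- At the copy for hyperedge $e$, provide one action for each $v\in e$. It has the original action label and leads to centre $v$.

These additional choices do not affect the labels of a trace.

**Satisfiable formulas.** A *situation* is a pair $(q,b)$. It consists of the state of $A$ after reading the letter at the centre, and the previous outcome $b\in\{1,2\}$. The rule in (F2) defines a finite Markov chain on situations. Each situation has two transitions, and each transition either spells a finite word and reaches another situation, or spells an infinite word.

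By (F2), every reachable transition with an infinite word is accepted. Likewise, every run that traverses all transitions of a reachable closed component infinitely often is accepted, since all such runs see the same priorities infinitely often.

Assign different colours of the rainbow colouring to different situations. The agent follows the rule in (F2). When offered a hyperedge, it chooses a vertex with the colour of the coming situation.

Consider a fair trace that visits centres infinitely often. If a situation recurs, some centre of its colour recurs. Apart from the initial visit, that centre is used only in that situation. Fairness therefore makes both transitions of the situation recur. The recurring transitions form a closed component, so the trace satisfies $L$. All other traces end in an accepted infinite word.

**Unsatisfiable formulas.** Suppose that a state-action fair solution exists. By (K2), take one that depends only on the current states of the domain and of $A$. Let the outcomes at the centres alternate, starting with $s_1$. This determines the sequence $X_1,X_2,\dots$ of words that the policy chooses, regardless of which hyperedges are offered. If some $X_j$ is infinite, the trace is fair and violates $L$ by (F1).

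Otherwise, let $Z_j$ be the set of vertices with which the policy would answer the hyperedges during $X_j$. This set is determined in advance, and it meets every hyperedge. Any two such sets intersect, since two disjoint ones would give a 2-colouring.

Choose $v_j\in Z_{2j-1}\cap Z_{2j}$. During both $X_{2j-1}$ and $X_{2j}$, the adversary offers a hyperedge that the policy answers with $v_j$. Centre $v_j$ is then visited twice in succession and produces both outcomes. The trace is fair and violates $L$ by (F1), a contradiction.

**Compact domains.** Start instead from Succinct 3SAT, in which a circuit returns the literals of a clause from its index. This problem is NEXPTIME-complete (Papadimitriou 1994). For fixed $r$, every vertex and edge of $\mathcal H_r$ is described by a constant number of literals and indices. Incidence can be tested with a constant number of calls to the circuit. The domain above therefore has a circuit description computable in polynomial time. This completes the proof of Theorem 3. ∎

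## 7 Related Work and Discussion

**Related work in verification.** It has long been known that simple fairness assumptions do not capture probability, and that stronger assumptions can (Pnueli 1983; Pnueli and Zuck 1993; Völzer and Varacca 2012). Schmalz, Völzer, and Varacca (2007) study almost-sure model checking for Muller formulas, which depend only on the set of recurring states. Reductions between probabilistic and fair games are known for conditions stated directly on the game graph (Jurdziński, Kupferman, and Henzinger 2002; Banerjee et al. 2023). These results strengthen the fairness assumption or restrict the condition. Theorem 1 keeps fairness on the original domain and covers every ω-regular goal.

Schmuck et al. (2024) show that fairness for groups of transitions makes even reachability games NP-hard. Taking the product with a goal automaton creates such groups. Theorem 3 identifies the fixed goals for which they cause hardness, assuming P ≠ NP.

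Testing a property of objectives on very simple arenas follows the example of the lifting theorem of Gimbert and Zielonka (2005). Ordering residual languages by inclusion is also central to the characterization of positional ω-regular objectives by Casares and Ohlmann (2024). Both works concern the memory of strategies. The semigroup facts used in Section 4 are classical.

**Discussion.** Full observability is essential to Theorem 1. Suppose that the agent sees only a function of each state, and that policies remain deterministic.

**Proposition 1.** An ω-regular goal $L$ is separated by no partially observable plain domain if and only if it is a safety goal.

*Proof.* For a safety goal, every violating trace has a bad prefix of positive probability. So a stochastic solution satisfies the goal on all its traces.

Otherwise, take $uv^\omega$ in the closure of $L$ but outside $L$. We may assume that $|u|\ge1$, $|v|\ge2$ and $L\cdot uv=L\cdot u$. Choose an ultimately periodic $t$ with $ut\in L$.

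Build a domain that spells $u$ and then repeats $v$ in rounds. Its first action chooses a hidden bit. In each round, the first action tosses a hidden coin, and the last action comes in two copies that guess the bit. A correct guess together with heads leads to a path spelling $t$. Anything else starts a new round.

Alternating guesses succeeds almost surely. Now fix any policy. As long as it has not succeeded, its sequence of guesses is fixed, and some value occurs infinitely often in that sequence. Give the bit the other value. Produce heads on every second wrong guess, and tails in all other rounds. This trace is fair and spells $uv^\omega$. ∎

Two limits of Theorem 3 should be noted. Its lower bound uses adversarial pairs, so it does not classify the complexity of goals with flowers on plain domains. Its polynomial upper bound concerns only the existence of a solution. A stochastic solution need not itself be a state-action fair solution, and we leave open whether one can always be constructed in polynomial time for a fixed goal without flowers.
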